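# A Short Regret Analysis for Online Batch Decision-Making with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bound of Wang and Cheng (2020) for the Teamwork LASSO Bandit algorithm. The algorithm and its tuning are unchanged, and the explicit bound improves. The proof uses one deviation inequality twice, and its only external tool is Bernstein's inequality for independent scalars. The compatibility assumption must be read as applying to every treatment, which is how the original proof uses it. A two-point example shows that regret can be linear if it is imposed on optimal treatments alone.

## 1 Introduction

We consider an agent who meets $N$ users at each epoch, gives each of them one of $K$ treatments, and sees the outcomes only after the whole batch is served. Efficacy is a sparse linear function of a $d$-dimensional covariate. The main theorem of Wang and Cheng (2020) bounds the regret of their Teamwork LASSO Bandit algorithm over $T$ epochs by $O(NKs_0^2\sigma^2[\log T+\log d]^2)$.

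The difficulty is that the policy selects the data on which it is later trained. The original analysis follows a policy-dependent subsample of well-allocated users. It counts that subsample with a Doob martingale, verifies a "rate of optimal allocation" condition for two kinds of sample, and transfers compatibility from the population to the subsample and then to the sample.

These steps can be avoided. The estimates used to screen treatments change at most twice between epochs $t/4$ and $t$. If these three screens are accurate, each optimal treatment receives every user who clearly favors it during a *deterministic* set of epochs. Its Gram matrix then dominates a sum of i.i.d. matrices that does not depend on the agent's decisions.

**Contributions.** First, we reduce the analysis to one deviation inequality (Theorem 1), proved from scratch and valid for random sample sizes. Second, we deduce the regret bound with smaller constants (Theorem 2). Controlling the sum of the estimation errors over treatments gives the linear dependence on $K$ in its leading term. Third, we show that suboptimal treatments cannot be left out of the compatibility assumption (Proposition 1).

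**Related works.** The closest proofs are those of Wang and Cheng (2020) and, for $N=1$, Bastani and Bayati (2020). Both build on the two-estimator scheme of Goldenshluger and Zeevi (2013), also developed by Hamidi et al. (2019) and Hu and Kallus (2020). From this literature we keep the screening lemma, the use of the margin condition, and the idea of bounding a Gram matrix below by users far from the decision boundary. Discarding an initial fraction of the history is also a familiar device.

The deterministic LASSO calculation condenses arguments in Bühlmann and van de Geer (2011, Chapter 6). The noise bound is a standard exponential argument for ratios (de la Peña, 1999). Our contribution is the reduction that makes these ingredients suffice. Sharper rates are known for other algorithms under other assumptions (Wang et al., 2018; Lee et al., 2025; Liu and Song, 2025), but they do not imply the theorem considered here.

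**A toy example for illustration.** Let $N=K=2$. Time is cut into blocks, and the agent explores in blocks $1,2,4,8,\dots$. If $t$ lies in block 44, then $t/4$ lies in block 11. The only screens used in between are those fitted after blocks 8, 16 and 32. Suppose all three are accurate. Outside blocks 16 and 32, every user in this period who clearly favors the first treatment then receives it. We can list these users from their covariates alone, without running the algorithm.

**Notation.** We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for an indicator, and $v_S$ for the restriction of $v$ to $S$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Logarithms are natural unless marked. Throughout, $d\ge2$.

## 2 The Batch Decision Problem

**Treatment efficacy model.** Let $\mathcal W$ be the set of $K$ treatments, and let $\mathcal F_t$ be the history through epoch $t$. Given $\mathcal F_{t-1}$, the covariates $x_{i,t}$, $i\in[N]$, are independent copies of a random vector $X\in\mathcal X\subseteq\mathbb R^d$. User $(i,t)$ receives $w_{i,t}\in\mathcal W$, chosen from the history and the current covariates, and yields

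$$y_{i,t}=\langle\beta_{w_{i,t}},x_{i,t}\rangle+\epsilon_{i,t}.$$

Given $\mathcal F_{t-1}$ and the current covariates, the noises of epoch $t$ are independent and $\sigma$-sub-Gaussian: their moment generating functions are at most $e^{\theta^2\sigma^2/2}$ at every $\theta\in\mathbb R$.

**Technical assumptions.** We assume $\|x\|_\infty\le x_{\max}$ on $\mathcal X$. Each $\beta_w$ has $\|\beta_w\|_1\le b$ and at most $s_0$ nonzero entries, where $s_0\ge1$.

**Assumption 1 (Margin).** There is $C_0>0$ such that $\mathbb P(0<|\langle\beta_w-\beta_{w'},X\rangle|\le\kappa)\le C_0\kappa$ for all $w\ne w'$ and $\kappa>0$.

**Assumption 2 (Treatment optimality).** There are $h,p_*>0$ and a partition $\mathcal W=\mathcal W_{\rm opt}\cup\mathcal W_{\rm sub}$ with the following properties.

(a) If $w\in\mathcal W_{\rm sub}$, then $\langle\beta_w,x\rangle<\max_{w'\ne w}\langle\beta_{w'},x\rangle-h$ for all $x\in\mathcal X$.

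(b) If $w\in\mathcal W_{\rm opt}$, then $\mathbb P(X\in U_w)\ge p_*$, where

$$U_w=\Big\{x\in\mathcal X:\langle\beta_w,x\rangle>\max_{w'\ne w}\langle\beta_{w'},x\rangle+h\Big\}.$$

**Assumption 3 (Compatibility).** There is $\phi_0>0$ such that, for every $w\in\mathcal W$, the support $S$ of $\beta_w$ and the matrix $\Sigma_w=\mathbb E[XX^\top\mid X\in U_w]$ satisfy

$$\phi_0^2\|v_S\|_1^2\le|S|\,v^\top\Sigma_wv\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.$$

For $w\in\mathcal W_{\rm sub}$, the set $U_w$ may be any set of probability at least $p_*$ for which this holds, for instance $\mathcal X$ or the region of an optimal treatment.

The last sentence settles an ambiguity in the source. Its displayed condition pairs $\Sigma_w$, for optimal $w$, with the support of $\beta_{w_i}$, where $w_i$ is not quantified. If $w_i$ ranges over all treatments, that condition implies Assumption 3. The accompanying prose instead takes $w_i=w$, although the proof uses compatibility for every treatment. The readings agree when $\mathcal W_{\rm sub}$ is empty. In general, the narrower reading makes the theorem false.

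**Proposition 1.** *If Assumption 3 is required only for $w\in\mathcal W_{\rm opt}$, there is an instance on which the algorithm of Section 3 has regret $\Omega(NT)$.*

The example is in Appendix C.

**Performance metric.** The loss of user $(i,t)$ and the regret are

$$r_{i,t}=\max_{w}\langle\beta_w-\beta_{w_{i,t}},x_{i,t}\rangle\le2bx_{\max},\qquad \mathrm{Regret}_\pi(T)=\sum_{t\le T}\sum_{i\le N}\mathbb E\,r_{i,t}.$$

Our bounds depend only on the constants in the model and assumptions, so they also hold for the worst case over such instances.

**Covering condition.** A *sample of $w$* is the set $\mathcal A$ of users who receive $w$ during some deterministic finite set of epochs. Its size may be random. Its LASSO estimate is

$$\hat\beta(\mathcal A,\lambda)\in\arg\min_\beta\Big\{\frac1{|\mathcal A|}\sum_{(i,s)\in\mathcal A}(y_{i,s}-\langle\beta,x_{i,s}\rangle)^2+\lambda\|\beta\|_1\Big\}.$$

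All ties, here and below, are broken by fixed measurable rules.

**Definition 1.** A sample of $w$ *covers* a set $J$ of epochs if it contains every user $(i,s)$ with $s\in J$ and $x_{i,s}\in U_w$.

**Theorem 1 (Deviation inequality under covering).** *Suppose Assumptions 2 and 3 hold, and let $\mathcal A$ be a sample of $w$. Fix $\lambda,n_0>0$ and a deterministic, finite, nonempty set $J$ of epochs. Put $m=p_*N|J|$. Then*

$$
\begin{aligned}
&\mathbb P\Big(\mathcal A\text{ covers }J,\ \ |\mathcal A|\ge n_0,\ \ \|\hat\beta(\mathcal A,\lambda)-\beta_w\|_1>\frac{4s_0\lambda|\mathcal A|}{\phi_0^2m}\Big)\\
&\qquad\le2d\exp\Big(-\frac{n_0\lambda^2}{32\sigma^2x_{\max}^2}\Big)+2d^2\exp(-8C_2^2m),
\end{aligned}\tag{1}
$$

*where $C_2=\min\{1/2,\ \phi_0^2/(256s_0x_{\max}^2)\}$.*

The proof is in Appendix A. We intersect with the covering event and never condition on it, so its dependence on the data is harmless.

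## 3 The Teamwork LASSO Bandit Algorithm

### 3.1 Allocation in the two modes

Cut the epochs into consecutive blocks of length $Kq$. Blocks $1,2,4,8,\dots$ are *teamwork* blocks. In each of them, every treatment in turn is given to all users for $q$ epochs. The other epochs are *selfish*.

At a selfish epoch $t$, the agent computes two estimates of each $\beta_w$ from earlier epochs. The Teamwork LASSO $\tilde\beta_{w,t}$ uses the teamwork sample of $w$ and penalty $\lambda_1$. The All LASSO $\hat\beta_{w,t}$ uses the set $\mathcal A_{w,t}$ of all past recipients of $w$ and penalty $\lambda_{2,t}$. A user with covariate $x$ receives the treatment maximizing $\langle\hat\beta_{w,t},x\rangle$ over the candidate set

$$\widehat{\mathcal K}_t(x)=\Big\{w:\langle\tilde\beta_{w,t},x\rangle\ge\max_{w'}\langle\tilde\beta_{w',t},x\rangle-h/2\Big\}.$$

### 3.2 Tuning

We use the constants and parameters of Wang and Cheng (2020):

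$$C_1=\frac{\phi_0^4}{512s_0^2\sigma^2x_{\max}^2},\qquad C_3=\frac{1024KC_0x_{\max}^2}{p_*^3C_1},$$

$$\lambda_1=\frac{\phi_0^2p_*h}{64s_0x_{\max}},\qquad\lambda_{2,t}=\frac{\phi_0^2}{2s_0}\sqrt{\frac{\log(dt)}{p_*C_1t}},$$

and any integer $q\ge4\lceil q_0\rceil$, where

$$q_0=\frac1N\max\Big\{\frac{20}{p_*},\ \frac4{p_*C_2^2},\ \frac{3\log d}{p_*C_2^2},\ \frac{1024x_{\max}^2\log d}{h^2p_*^2C_1}\Big\}.$$

Substitution gives $q\ge4$ and

$$
\begin{aligned}
p_*Nq&\ge80, & C_2^2p_*Nq&\ge12\log d,\\
\frac{Nq\lambda_1^2}{32\sigma^2x_{\max}^2}&\ge16\log d,\qquad & \frac{\lambda_{2,t}^2}{32\sigma^2x_{\max}^2}&=\frac{4\log(dt)}{p_*t}.
\end{aligned}\tag{2}
$$

## 4 Accuracy of the Two-Step Procedure

For a selfish epoch $t$, define

$$E_t=\Big\{\max_{w\in\mathcal W}\|\tilde\beta_{w,t}-\beta_w\|_1\le\frac h{4x_{\max}}\Big\}.$$

The three statements below are proved in Appendix B.

**Step 1: Screening.** A teamwork sample always covers the epochs in which it was collected, so Theorem 1 applies directly.

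**Corollary 1 (Teamwork LASSO).** *For every selfish epoch $t$, $\mathbb P(E_t^c)\le K(Kq/t)^3$.*

**Lemma 1 (Candidates).** *On $E_t$, for every $x\in\mathcal X$, the set $\widehat{\mathcal K}_t(x)$ contains every best treatment for $x$ and is contained in $\mathcal W_{\rm opt}$. If $x\in U_w$ with $w\in\mathcal W_{\rm opt}$, it equals $\{w\}$.*

**Step 2: Selfish allocation.** By Lemma 1, accurate screens make the full samples cover the recent selfish epochs. The error in (1) is proportional to the sample size, and the sample sizes add up to at most $Nt$. We can therefore bound the sum of the errors $\Delta_{w,t}=\|\hat\beta_{w,t}-\beta_w\|_1$.

**Corollary 2 (All LASSO).** *For a selfish epoch $t>16K^2q$, let*

$$\delta_t=\frac{8s_0\lambda_{2,t}}{p_*\phi_0^2}=4\sqrt{\frac{\log(dt)}{p_*^3C_1t}},\qquad G_t=E_t\cap\Big\{\sum_{w\in\mathcal W_{\rm opt}}\Delta_{w,t}\le\delta_t\Big\}.$$

*Then $\mathbb P(G_t^c)\le4Kq/t$.*

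## 5 Regret Analysis

**Theorem 2.** *Under Assumptions 1–3, the policy $\pi$ of Section 3 satisfies, for every $T\ge1$,*

$$\mathrm{Regret}_\pi(T)\le N\Big\{\frac{C_3}{64}\log(dT)\log T+2bx_{\max}\big(6Kq\log T+16K^2q\big)\Big\}.\tag{3}$$

The bound stated by Wang and Cheng is

$$N\Big\{C_3(\log T)^2+\big[2bx_{\max}K(6q+2)+C_3\log d\big]\log T+2bx_{\max}\big(C_5+K(1+4C_4)\big)\Big\},$$

with constants satisfying $C_4>0$ and $C_5\ge4(Kq)^2$. Since $q\ge4$, we have $16K^2q\le C_5$, so (3) implies their bound term by term. As $C_3$ is proportional to $Ks_0^2\sigma^2$, the leading term is $O(NKs_0^2\sigma^2[\log T+\log d]^2)$.

*Proof.* **1. Loss on the good event.** Fix a selfish epoch $t>16K^2q$ and write $\Delta_w=\Delta_{w,t}$. Suppose $G_t$ holds and a user with covariate $x$ and best treatment $w'$ receives $w$. By Lemma 1, both treatments are candidates and belong to $\mathcal W_{\rm opt}$. Hence $\langle\hat\beta_{w,t},x\rangle\ge\langle\hat\beta_{w',t},x\rangle$, and the loss satisfies

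$$\langle\beta_{w'}-\beta_w,x\rangle\le x_{\max}(\Delta_w+\Delta_{w'}).$$

**2. Expected loss of one user.** The event $G_t$ and the errors are $\mathcal F_{t-1}$-measurable, while $x_{i,t}$ is independent of $\mathcal F_{t-1}$. Apply Assumption 1 to each unordered pair of distinct treatments in $\mathcal W_{\rm opt}$. On $G_t$,

$$\mathbb E[r_{i,t}\mid\mathcal F_{t-1}]\le C_0x_{\max}^2\sum_{\{w,w'\}}(\Delta_w+\Delta_{w'})^2\le C_0x_{\max}^2K\delta_t^2.$$

The last inequality holds because each $\Delta_w+\Delta_{w'}$ is at most $\delta_t$ and each treatment lies in fewer than $K$ pairs. Corollary 2 now gives

$$\mathbb E\,r_{i,t}\le\frac{C_3\log(dt)}{64\,t}+2bx_{\max}\frac{4Kq}t.\tag{4}$$

**3. Summing over epochs.** Use $r_{i,t}\le2bx_{\max}$ for the first $16K^2q$ epochs and for the later teamwork epochs, of which there are at most $Kq\log_2T\le2Kq\log T$. Use (4) for all other epochs. Since $\sum_{t=2}^T1/t\le\log T$, summing over epochs and users gives (3). ∎

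## 6 Discussion and Conclusions

**The original deviation inequality.** The proof of Theorem 1 also gives Theorem 1 of Wang and Cheng (2020), in the fixed-size formulation of Bastani and Bayati (2020). There the sample has size $n\ge6\log d/(\rho C_2^2)$, where $\rho$ is the allocation rate, and it contains $m\ge\rho n/2$ covariates drawn i.i.d. from the law of $X$ given $X\in U_w$.

In Appendix A, let $H$ be the Gram matrix of those $m$ covariates, and set $\mu=m$, $n_0=n$ and $\lambda=\chi\rho\phi_0^2/(16s_0)$ for $\chi>0$. The error then exceeds $\chi/2$ with probability at most $2d\exp(-\rho^2C_1n\chi^2/16)+\exp(-7C_2^2m)$.

**The price of batching.** Suppose $\lambda_{2,t}$ is multiplied by a deterministic factor $\gamma_t\in[N^{-1/2},\gamma]$. In the proof of Corollary 2, the noise probability becomes $2d(dt)^{-N\gamma_t^2}$, which is still at most $2/t$, and $\delta_t$ is multiplied by $\gamma_t$. Thus (3) holds with its first term multiplied by $\gamma^2$.

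Taking $\gamma=\sqrt2$ covers the variant with penalty $\lambda_{2,t-1}$, which also appears in the source. Taking $\gamma=N^{-1/2}$ removes the factor $N$ from the first term of (3). That factor therefore comes from the choice of penalty.

---

# Supplement

## A Proof of Theorem 1

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. If the $Y_j$ are independent, $|Y_j|\le1$ and $\sum_j\mathbb EY_j^2\le\mu$, then for $0<\eta\le4$,

$$\mathbb P\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\ge\eta\mu\Big)\le2\exp\Big(-\frac{\eta^2\mu}{2+4\eta/3}\Big)\le2e^{-\eta^2\mu/8}.\tag{5}$$

Put $n=|\mathcal A|$, $\mu=N|J|\,\mathbb P(X\in U_w)\ge m$, and

$$Z=\sum_{(i,s)\in\mathcal A}\epsilon_{i,s}x_{i,s},\qquad H=\sum_{s\in J}\sum_{i\in[N]}x_{i,s}x_{i,s}^\top I(x_{i,s}\in U_w).$$

Consider the two inequalities

$$\|Z\|_\infty\le n\lambda/4,\qquad\|H-\mu\Sigma_w\|_\infty\le8C_2x_{\max}^2\mu.\tag{6}$$

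**Noise.** Membership in $\mathcal A$ is decided before the noise of the epoch is drawn. Conditioning one epoch at a time therefore gives, for every coordinate $j$ and real $\theta$,

$$\mathbb E\exp\big(\theta Z_j-\theta^2\sigma^2x_{\max}^2n/2\big)\le1.$$

Take $\theta=\pm\lambda/(4\sigma^2x_{\max}^2)$. On $\{\pm Z_j>n\lambda/4,\ n\ge n_0\}$, the exponent is at least $n_0\lambda^2/(32\sigma^2x_{\max}^2)$. By Markov's inequality and a union bound, the first term of (1) bounds the probability that $n\ge n_0$ and the first inequality in (6) fails.

**Design.** The matrix $H$ is a sum of i.i.d. terms and has mean $\mu\Sigma_w$. Apply (5) with $\eta=8C_2\le4$ to each entry of $H/x_{\max}^2$. The second inequality in (6) fails with probability at most the second term of (1).

**Error.** It remains to bound the error when (6) holds, $n\ge n_0$, and $\mathcal A$ covers $J$. Write $\hat\beta=\hat\beta(\mathcal A,\lambda)$ and $v=\hat\beta-\beta_w$. Let $\ell=\|v\|_1$ and $a=\|v_S\|_1$, where $S$ is the support of $\beta_w$. The triangle inequality gives $\|\beta_w\|_1-\|\hat\beta\|_1\le2a-\ell$. By covering, then the optimality of $\hat\beta$, then (6),

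$$0\le v^\top Hv\le\sum_{(i,s)\in\mathcal A}\langle v,x_{i,s}\rangle^2\le2\langle Z,v\rangle+n\lambda(2a-\ell)\le\frac{n\lambda}2(4a-\ell).$$

Thus $\ell\le4a$, so Assumption 3 applies to $v$. Using (6) and $8C_2x_{\max}^2\le\phi_0^2/(32s_0)$,

$$v^\top Hv\ge\frac{\mu\phi_0^2}{s_0}\Big(a^2-\frac{\ell^2}{32}\Big)\ge\frac{m\phi_0^2}{2s_0}a^2.$$

Combine the two displays and multiply by $2\ell$:

$$\frac{m\phi_0^2}{s_0}a^2\ell\le n\lambda\,\ell(4a-\ell)\le4n\lambda a^2.$$

If $a=0$, then $\ell=0$. Otherwise $\ell\le4s_0\lambda n/(\phi_0^2m)$, as required. ∎

## B Proofs for the Two-Step Procedure

### B.1 Teamwork LASSO: proof of Corollary 1

Let $k\ge1$ teamwork blocks precede $t$, so that $t<2^kKq$. Apply Theorem 1 to the teamwork sample of $w$, taking $J$ to be its $qk$ epochs and $n_0=|\mathcal A|=Nqk$. The error threshold is $4s_0\lambda_1/(\phi_0^2p_*)=h/(16x_{\max})$. By (2) and $d\ge2$, it is exceeded with probability at most

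$$2d^{1-16k}+2d^{2-96k}\le8^{-k}\le(Kq/t)^3.$$

Sum over the $K$ treatments. ∎

### B.2 Candidates: proof of Lemma 1

Write $f(w)=\langle\beta_w,x\rangle$ and $\tilde f(w)=\langle\tilde\beta_{w,t},x\rangle$. On $E_t$ we have $|f-\tilde f|\le h/4$. If $w^*$ maximizes $f$, then $\tilde f(w^*)\ge\max f-h/4\ge\max\tilde f-h/2$, so $w^*$ is a candidate. Conversely, every candidate $w'$ satisfies

$$f(w')\ge\tilde f(w')-h/4\ge\max\tilde f-3h/4\ge\max f-h.$$

By Assumption 2, this excludes $\mathcal W_{\rm sub}$. When $x\in U_w$ with $w\in\mathcal W_{\rm opt}$, it excludes every $w'\ne w$. ∎

### B.3 All LASSO: proof of Corollary 2

Let $J$ be the set of selfish epochs in $[t/4,t)$. Any teamwork block meeting this interval ends in it, and the endpoints of successive teamwork blocks double. So at most two such blocks exist. Hence $|J|\ge3t/4-1-2Kq\ge t/2$, and $m=p_*N|J|\ge p_*Nt/2$.

For the same reason, there are at most three distinct events among $E_s$, $s\in J\cup\{t\}$. By Corollary 1 and $t>16K^2q$, their intersection $F$ satisfies

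$$\mathbb P(F^c)\le3K(4Kq/t)^3\le Kq/t.$$

Fix $w\in\mathcal W_{\rm opt}$ and put $n_0=p_*Nt/4$. On $F$, Lemma 1 shows that $\mathcal A_{w,t}$ covers $J$. The number of users in the epochs of $J$ with covariate in $U_w$ is binomial, with mean at least $m\ge2n_0$. By (5) with $\eta=1/2$, it is below $n_0$ with probability at most $2e^{-m/32}$. Adding this to (1) and using (2),

$$
\begin{aligned}
\mathbb P\Big(F,\ \Delta_{w,t}>\frac{4s_0\lambda_{2,t}|\mathcal A_{w,t}|}{\phi_0^2m}\Big)
&\le2e^{-t/q}+2d(dt)^{-N}+2d^{2-48t/q}\\
&\le2e^{-t/q}+2/t+2e^{-t/q}\le3q/t.
\end{aligned}
$$

The last step uses $q\ge2$ and $2e^{-u}\le1/u$ for $u>0$.

Thus, outside an event of probability at most $4Kq/t$, the event $F\subseteq E_t$ holds and every $w\in\mathcal W_{\rm opt}$ satisfies

$$\Delta_{w,t}\le\frac{4s_0\lambda_{2,t}|\mathcal A_{w,t}|}{\phi_0^2m}\le\delta_t\,\frac{|\mathcal A_{w,t}|}{Nt}.$$

Since $\sum_w|\mathcal A_{w,t}|\le Nt$, this implies $G_t$. ∎

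## C Proof of Proposition 1

This appendix is not used in the proof of Theorem 2. Take $K=d=2$, zero noise (which is $1$-sub-Gaussian), and

$$\beta_1=(1,0),\qquad\beta_2=(0,-2).$$

Let $X=(-1,1)$ with probability $2^{-12}$, and $X=(1,0)$ otherwise. Call the first value *rare*.

Treatment 1 beats treatment 2 by exactly 1 at both points. Assumptions 1 and 2 therefore hold with $C_0=p_*=1$, $h=1/2$ and $\mathcal W_{\rm opt}=\{1\}$. Since $v^\top\Sigma_1v\ge v_1^2/2$, treatment 1 satisfies compatibility with $\phi_0^2=1/2$. Here $s_0=x_{\max}=1$, so $\lambda_1=2^{-8}$.

At a selfish epoch, let $f_w$ be the fraction of rare users in the teamwork sample of $w$. Its mean is $2^{-12}=\lambda_1/16$. By Markov's inequality, both fractions are below $\lambda_1/4$ with probability at least $1/2$.

The gradient of the mean squared error for treatment 1 at $(1-\lambda_1/2,0)$ is $(-\lambda_1,f_1\lambda_1)$. For treatment 2, the gradient at the origin is $(-4f_2,4f_2)$. When both fractions are below $\lambda_1/4$, the LASSO optimality conditions hold at these points, strictly in every zero coordinate. The unique Teamwork estimates are then

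$$\tilde\beta_{1,t}=(1-\lambda_1/2,0),\qquad\tilde\beta_{2,t}=(0,0).$$

For a rare user, the estimated efficacies are $-1+\lambda_1/2$ and $0$. They differ by more than $h/2$, so treatment 1 is screened out and the loss is 1. Every user in every selfish epoch thus has expected loss at least $2^{-13}$, whatever the value of $q$. Only $O(q\log T)$ of the first $T$ epochs are teamwork epochs, so the regret is $\Omega(NT)$. ∎
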